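\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csum}{C^{\mathrm{sum}}_{\beta}}
\newcommand{\Cmax}{C^{\mathrm{max}}}
\newcommand{\Clist}{C^{\mathrm{list}}}

\begin{document}
\title{Shannon Capacity from a Mismatched Decoder:\\ Stochastic Encoding and Short Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a discrete memoryless channel $W$ with a fixed additive decoding metric $q$ has no known single-letter form, and Somekh-Baruch showed that list decoding with subexponential lists does not increase it. She left open the case of stochastic encoding, for which she proposed a sum rule and a max rule. We show that stochastic encoding can remove the entire loss due to mismatch. The alphabets are finite, $q$ is real-valued, and $W_q$ denotes the channel obtained by merging the outputs that $q$ cannot distinguish.

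For every $W$ and $q$, the capacity of the sum rule with the product metric $e^{\beta q}$ tends to the Shannon capacity $C(W_q)$ as $\beta\to\infty$. It equals $C(W_q)$ for all large $\beta$ if $W$ is positive and every output has a unique best input letter. The encoder departs from a deterministic code with exponentially small probability. The max rule attains $C(W_q)$ on all channels close enough to a given positive useless channel, provided that no input letter is best for all outputs.

We then consider deterministic encoding and a receiver that sees only the unordered list of the $L_n$ best messages, but may process it arbitrarily. For subexponential $L_n\to\infty$ we find a single-letter capacity formula for every $W$ and $q$. It equals $C(W_q)$ unless the transmitted letter always maximizes the metric. Finally, we give a channel on which the max rule falls short of $C(W_q)$, and on which lists of constant size $L$ fall short by $e^{-\Theta(L)}$.
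\end{abstract}

\section{Introduction}

A mismatched decoder ranks the codewords by a prescribed metric $q_n(x^n,y^n)=\sum_i q(x_i,y_i)$, which need not be the log-likelihood of the channel $W$. The mismatch capacity $C_q(W)$ is the highest rate at which the transmitted codeword can be made to rank first. The random coding rate of Csisz\'ar and K\"orner \cite{CK81} and Hui \cite{Hui} can be improved by product-space and multi-user constructions \cite{CN,Lap,Counter}. Single-letter upper bounds show that $C_q(W)$ can be far below the Shannon capacity \cite{KG,Multicast}, and there is a general multi-letter formula \cite{General}. No single-letter formula is known. We refer to \cite{Survey} for a survey.

In her study of ratio list decoding, Somekh-Baruch \cite{Ratio} examined how much a list helps such a decoder. If the message has to be among the $e^{n\Theta}$ best, the capacity is $C_q(W)+\Theta$. The gain is the same as in the matched case, so none of the loss due to mismatch is recovered. Her matched results allow stochastic encoders, but her mismatched results do not. For an encoder $P(x^n|m)$ she proposed two ways to score a message,
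\begin{equation}\label{eq:rules}
\sum_{x^n}P(x^n|m)\,\tilde q_n(x^n,y^n)\qquad\text{and}\qquad \max_{x^n:\,P(x^n|m)>0}\tilde q_n(x^n,y^n),
\end{equation}
where $\tilde q_n$ is the decoding metric, and she left their analysis open. We call them the \emph{sum rule} and the \emph{max rule}. We use the product form $\tilde q_n=e^{\beta q_n}$, $\beta>0$. When $e^{\beta q}$ is a channel law, the sum rule is the maximum likelihood decoder of a receiver who knows the encoder and believes that law. For deterministic encoders, all values of $\beta$ give the usual mismatched decoder.

In this paper we show that these rules can recover all of the loss. Let $W_q$ be obtained from $W$ by merging outputs $y,y'$ whenever $q(x,y)-q(x,y')$ does not depend on $x$. For a generic metric nothing is merged. The Shannon capacity $C(W_q)$ is an upper bound for all the receivers considered here. For finite alphabets and real-valued $q$ we prove the following.
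\begin{itemize}
\item The capacity of the sum rule tends to $C(W_q)$ as $\beta\to\infty$, for every $W$ and $q$. It equals $C(W_q)$ above an explicit finite value of $\beta$ if $W$ is positive and every $q(\cdot,y)$ has a unique maximizer. This includes pairs with $C_q(W)=0$.
\item The capacity of the max rule equals $C(W_q)$ whenever the rows of $W$ are close enough to a given positive distribution, provided that no input letter maximizes $q(\cdot,y)$ for all $y$.
\item Suppose that the encoder is deterministic and that the list of the $L_n$ best messages is passed to a second stage, which does not see the channel output. If $L_n\to\infty$ subexponentially, however slowly, the capacity has a single-letter form for every $W$ and $q$. It is $C(W_q)$ unless the transmitted letter always maximizes the metric. Thus a list that is much too short to contain the message can still determine it.
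\item On an explicit channel, lists of constant size $L$ lose $e^{-\Theta(L)}$ nats and the max rule loses at least $1/28$ nats. On a related channel, the sum rule has a positive loss for every finite $\beta$.
\end{itemize}

The main idea concerns the sum rule. With a tiny probability the encoder sends a random word. The distribution of this word is almost the same for all messages, and its contribution dominates every score. Each message subtracts a few small product measures from this common distribution, and each subtraction acts as a one-sided test on the joint type of its codeword and the output. One-sided tests do not by themselves identify a joint type. However, all the codewords are compared with the same output, and this turns the tests into two-sided ones. The fixed decoder then performs joint typicality decoding for the true channel.

Other modifications of the mismatched model have been studied. Molina and Guill\'en i F\`abregas \cite{MG} randomize the decoder and obtain a multi-letter capacity formula, and Miyamoto and Yang \cite{MY} derive exponents for randomized list decoders. Solel and Somekh-Baruch \cite{Pre} let the receiver process the channel output before decoding, whereas here the output reaches the metric unchanged. Merhav and B\"ocherer \cite{MB} consider a decoder that searches words which are never sent, and they compensate by designing the metric. We fix the metric and design such words. Sum and max rules also arise in bin index decoding \cite{Bin}, and soft information is extracted from lists in practical concatenated schemes \cite{Pyndiah}. We know of no earlier capacity results for (\ref{eq:rules}) with a mismatched metric. Our results do not determine $C_q(W)$ itself.

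Section~\ref{sc:def} defines the three receivers. Section~\ref{sc:stoch} treats stochastic encoding, and Section~\ref{sc:list} treats lists. The converse results for specific channels are in Section~\ref{sc:conv}, and Section~\ref{sc:sum} concludes.

\section{Problem Formulation and Definitions}\label{sc:def}

Let $W$ be a discrete memoryless channel (DMC) with finite alphabets $\calX$ and $\calY$, where $|\calX|\ge2$ and every output can occur for some input. Let $q:\calX\times\calY\to\mathbb{R}$. Logarithms are natural, $h$ is the binary entropy function, and $\hat I(x^n;y^n)$ is the mutual information of the joint type of $(x^n,y^n)$. We write ``w.h.p.'' for ``with probability tending to one as $n\to\infty$.'' The message $S$ is uniform over $\{1,\dots,M_n\}$. In each setup, the capacity is the supremum of $\liminf\frac1n\log M_n$ over code sequences whose average error probability vanishes.

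\begin{definition}
For a stochastic encoder $\{P(\cdot|m)\}$, the sum rule outputs the message that maximizes
\begin{equation}
\Gamma_m(y^n)=\sum_{x^n}P(x^n|m)\,e^{\beta q_n(x^n,y^n)}.
\end{equation}
The max rule outputs the message that maximizes $\max\{q_n(x^n,y^n):P(x^n|m)>0\}$. A tie between messages is an error. The two capacities are denoted by $\Csum$ and $\Cmax$.
\end{definition}

\begin{definition}
For a deterministic codebook $\{x^n(m)\}$, rank the messages by decreasing $q_n(x^n(m),y^n)$, with ties resolved in favor of the smaller index. The list is the unordered set of the first $L_n$ messages. A post-processor is a map from lists to messages, designed together with the codebook. The resulting capacity is denoted by $\Clist_{\{L_n\}}$, or by $\Clist_L$ if $L_n\equiv L$.
\end{definition}

Subtracting $\max_x q(x,y)$ from the column $q(\cdot,y)$ changes none of these decisions. After the subtraction, outputs that are merged in $W_q$ have identical columns. All three receivers are therefore decoders for $W_q$, and Fano's inequality gives
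\begin{equation}\label{eq:upper}
\Csum,\ \Cmax,\ \Clist_{\{L_n\}}\ \le\ C(W_q).
\end{equation}
For the same reason we may pass to the \emph{reduced pair}, in which
\begin{equation}\label{eq:reduced}
W=W_q,\qquad \max_x q(x,y)=0\ \text{ for all }y,\qquad\text{the columns of $q$ are distinct.}
\end{equation}
We assume (\ref{eq:reduced}) in the proofs of Sections~\ref{sc:stoch} and~\ref{sc:list}. The following quantities always refer to the reduced pair.

\begin{definition}
Let $A(y)=\{x:q(x,y)=0\}$ be the set of best letters for $y$. Let $W_A$ be the channel that outputs $A(Y)$ in place of $Y$. For distributions $P$ on $\calX$ and $Q$ on $\calY$, put
\begin{align}
\gamma&=\max_{a\in\calX}\Big\{-\sum_yW(y|a)q(a,y)\Big\},\label{eq:gamma}\\
d(P)&=\min\big\{-\E\,q(\tilde X,Y):\ \tilde X\sim P,\ Y\sim PW,\ I(\tilde X;Y)\le I(P,W)\big\},\label{eq:d}\\
g_\beta(P)&=\min_{w}\Big\{-\sum_y(PW)(y)\log\sum_xw(x)e^{\beta q(x,y)}\Big\},\\
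\rho(P,Q)&=-\sum_yQ(y)\log P(A(y)),
\end{align}
where $w$ ranges over distributions on $\calX$. Let $a^*$ be a maximizer in (\ref{eq:gamma}).
\end{definition}

The uniform $w$ shows that $g_\beta(P)\le\log|\calX|$. We have $\gamma=0$ exactly when $W(y|x)>0$ implies $x\in A(y)$, that is, when the transmitted letter always maximizes the metric.

We use two standard consequences of the method of types \cite{CKbook}. Consider $e^{nR+o(n)}$ random words $\tilde X^n$, each independent of $Y^n$, and each either i.i.d.\ or uniform over a type class. For every $R'>R$,
\begin{equation}\label{eq:packing}
\text{w.h.p.\ all of these words satisfy }\ \hat I(\tilde X^n;Y^n)\le R'.
\end{equation}
Suppose in addition that $R<I(P,W)$, that the words have a common type tending to $P$, and that the type of $Y^n$ tends to $PW$ in probability. Then (\ref{eq:packing}), (\ref{eq:d}) and compactness show that
\begin{equation}\label{eq:level}
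\text{w.h.p.\ all of these words satisfy }\ q_n(\tilde X^n,Y^n)\le-n\,d(P)+o(n).
\end{equation}
Types that approximate $P$ are always chosen with support inside that of $P$.

\section{Direct Results for Stochastic Encoding}\label{sc:stoch}

Our main result is a coding theorem for the sum rule.

\begin{theorem}\label{th:sum}
(i) For every $W$ and $q$,
\begin{equation}
\lim_{\beta\to\infty}\Csum=C(W_q).
\end{equation}
More precisely, if $\gamma=0$ then $\Csum=C(W_q)$ for all $\beta>0$, and if $\gamma>0$ then
\begin{equation}\label{eq:pilotbound}
\Csum\ge\Big(1-\frac{\log|\calX|}{\beta\gamma}\Big)C(W_q).
\end{equation}
(ii) If $\beta\,d(P)>g_\beta(P)$, then $\Csum\ge I(P,W_q)$. In particular, if this condition holds for a capacity-achieving input of $W_q$, then $\Csum=C(W_q)$.

In both parts, the encoder sends one fixed codeword for each message, except with probability exponentially small in $n$.
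\end{theorem}

\begin{corollary}\label{cr:sum}
Let $W(y|x)>0$ for all $x,y$, let every $q(\cdot,y)$ have a unique maximizer, and let $C(W_q)>0$. Then every capacity-achieving input $P$ of $W_q$ has $d(P)>0$, and
\begin{equation}
\Csum=C(W_q)\qquad\text{for all }\beta>\frac{\log|\calX|}{d(P)}.
\end{equation}
\end{corollary}
\begin{proof}
If $d(P)=0$, the optimal $\tilde X$ in (\ref{eq:d}) is a function of $Y$, so $H(P)\le I(P,W_q)$. The input of $W_q$ is then a function of its output. For a positive channel this forces $P$ to be a point mass, which contradicts $C(W_q)>0$. Now apply Theorem~\ref{th:sum}(ii).
\end{proof}

The max rule ignores the probabilities, so it cannot use the subtractions behind Theorem~\ref{th:sum}. It nevertheless attains the upper bound on noisy channels.

\begin{theorem}\label{th:max}
Suppose that no letter belongs to all the sets $A(y)$, and let $Q$ be a positive distribution on $\calY$. There is an $\epsilon=\epsilon(q,Q)>0$ such that every $W$ with $\max_{x,y}|W(y|x)-Q(y)|\le\epsilon$ satisfies
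\begin{equation}
\Cmax=C(W_q).
\end{equation}
\end{theorem}

The following example illustrates both theorems. We return to it in Section~\ref{sc:conv}.

\begin{example}\label{ex:main}
Let $\calX=\{0,1\}\times\{-1,1\}$ and $\calY=\{-2,-1,0,1,2\}$. For the input $(b,\sigma)$, the output is uniform over $\{-2,0,2\}$ if $b=0$ and uniform over $\{-1,1\}$ if $b=1$. The metric is the correlation $q((b,\sigma),y)=\sigma y$.

No outputs are merged, and $b=y\bmod2$, so $C(W_q)=\log2$. Negating $y^n$ preserves the channel law and negates all the metrics, so $C_q(W)=0$. Let $P$ make $b$ uniform and independent of $\sigma$, with $\Pr(\sigma=-1)=0.1$. This input achieves capacity, and its output law is
\begin{equation}\label{eq:Qex}
Q(0)=Q(\pm2)=\tfrac16,\qquad Q(\pm1)=\tfrac14.
\end{equation}
Since $\Pr(Y<0)=5/12>0.1$, no $\tilde X\sim P$ lies in $A(Y)$ almost surely. Hence $d(P)>0$, and $\Csum=\log2$ for all large $\beta$. For small $t>0$, the channel $(1-t)Q+tW$ also has zero mismatch capacity, and the max rule attains its Shannon capacity.
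\end{example}

Whenever one of the two rules attains $C(W_q)$, the list decoding problem of \cite{Ratio} is also solved for that rule. Replacing each message by $\lfloor e^{n\Theta}\rfloor$ copies gives every rate below $C(W_q)+\Theta$ with lists of size $e^{n\Theta}$. The converse is Fano's inequality for lists \cite[Theorem 2]{Ratio}, applied to $W_q$.

\subsection{Proof of Theorem \ref{th:sum}}

For $w\in\mathbb{R}^{\calX}$ write $V_w(y)=\sum_xw(x)e^{\beta q(x,y)}$. The functions $V_w$ span at most $|\calX|$ dimensions. The next lemma shows that their logarithms span all $|\calY|$ dimensions.

\begin{lemma}\label{lm:span}
Let $w_0$ be a positive distribution on $\calX$ and let $\kappa>0$. There are vectors $w_1,\dots,w_{|\calY|}$ with $e^{-\kappa}w_0\le w_j\le e^{\kappa}w_0$ such that the functions $\phi_j=\log(V_{w_j}/V_{w_0})$ form a basis of $\mathbb{R}^{\calY}$.
\end{lemma}
\begin{proof}
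By (\ref{eq:reduced}), no two columns of $e^{\beta q}$ are proportional. The vectors $e^{\beta q(\cdot,y)}/V_{w_0}(y)$ are therefore distinct and nonzero. Hence there is a $v\in\mathbb{R}^{\calX}$ for which the numbers $r(y)=V_v(y)/V_{w_0}(y)$ are distinct and nonzero. The vector $w_0+tv$ gives the function $\log(1+t\,r(y))$.

Suppose that $\sum_y\lambda(y)\log(1+t\,r(y))=0$ for all small $t$. Then $\sum_y\lambda(y)r(y)^k=0$ for all $k\ge1$, and the Vandermonde determinant gives $\lambda=0$. So these functions span $\mathbb{R}^{\calY}$ even when $t$ is confined to an arbitrarily small interval around zero, and we can select a basis among them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sum}]
Fix $P$ and $0<R<R'<I(P,W)$. The construction depends on a number $\tau\in[0,1)$, a positive distribution $w_0$ and a number $\kappa>0$, which are specified at the end. Take $w_j$ and $\phi_j$ from Lemma~\ref{lm:span}, and let $n_1=\lfloor(1-\tau)n\rfloor$.

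\emph{The codebook.} Draw $\lceil e^{n_1R}\rceil$ codewords $x^n(m)$ independently. The first $n_1$ letters are uniform over the class of a type $P_n\to P$, and the remaining letters all equal $a^*$. Put $\theta_{a,j}=\sum_yW(y|a)\phi_j(y)$ and
\begin{equation}\label{eq:Lambda}
\Lambda_{a,j}(m,y^n)=\sum_{i\le n_1:\ x_i(m)=a}\big(\phi_j(y_i)-\theta_{a,j}\big).
\end{equation}

\emph{The encoder.} Let $\nu_{m,a,j}$ be the product measure on $\calX^n$ whose $i$th factor is $e^{-\theta_{a,j}}w_j$ if $i\le n_1$ and $x_i(m)=a$, and is $w_0$ otherwise. Since $|\phi_j|\le\kappa$, we have $\nu_{m,a,j}\le e^{2\kappa n}w_0^n$. Define
\begin{equation}\label{eq:encoder}
P(z^n|m)=(1-\alpha_n)\,1\{z^n=x^n(m)\}+e^{-\kappa n}\Big[w_0^n(z^n)-e^{-3\kappa n}\sum_{a,j}\nu_{m,a,j}(z^n)\Big],
\end{equation}
where $\alpha_n$ is the total mass of the second term. For large $n$ the bracket is nonnegative, so (\ref{eq:encoder}) is a distribution and $\alpha_n\le e^{-\kappa n}$. The codewords have the same composition, so $\alpha_n$ does not depend on $m$. With $F(y^n)=\prod_iV_{w_0}(y_i)$, the score is exactly
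\begin{equation}\label{eq:score}
\Gamma_m(y^n)=(1-\alpha_n)e^{\beta q_n(x^n(m),y^n)}+e^{-\kappa n}F(y^n)-e^{-4\kappa n}F(y^n)\sum_{a,j}e^{\Lambda_{a,j}(m,y^n)}.
\end{equation}

\emph{The last term of (\ref{eq:score}) identifies the message.} Let $S=m$. At a cost of $\alpha_n$ in error probability, assume that $x^n(m)$ is sent. Fix $\delta>0$. By the law of large numbers, w.h.p.
\begin{equation}\label{eq:own}
|\Lambda_{a,j}(m,Y^n)|\le\delta n\qquad\text{for all }a,j.
\end{equation}
Suppose that (\ref{eq:own}) holds and that some $m'\ne m$ has $\Lambda_{a,j}(m',Y^n)\le2\delta n$ for all $a,j$. The sum
\begin{equation}
\sum_a\Lambda_{a,j}(m',Y^n)=\sum_{i\le n_1}\phi_j(Y_i)-n_1\sum_aP_n(a)\theta_{a,j}
\end{equation}
is the same for $m'$ as for $m$, so it is at least $-|\calX|\delta n$. The upper bounds on its terms therefore imply lower bounds, and $|\Lambda_{a,j}(m',Y^n)|\le3|\calX|\delta n$ for all $a,j$.

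Let $\hat P$ be the joint type of $x^n(m')$ and $Y^n$ on the first $n_1$ positions. Then
\begin{equation}
\Lambda_{a,j}(m',Y^n)=n_1\sum_y\big(\hat P(a,y)-P_n(a)W(y|a)\big)\phi_j(y).
\end{equation}
Since the $\phi_j$ form a basis, $\|\hat P-P_n\times W\|_1\le K\delta$, where $K$ depends on neither $\delta$ nor $n$. For small $\delta$ and large $n$, the mutual information of $\hat P$ then exceeds $R'$. By (\ref{eq:packing}), w.h.p.\ there is no such $m'$. Thus w.h.p., for all $m'\ne m$,
\begin{equation}
\sum_{a,j}e^{\Lambda_{a,j}(m',Y^n)}-\sum_{a,j}e^{\Lambda_{a,j}(m,Y^n)}\ge e^{2\delta n}-|\calX||\calY|e^{\delta n}\ge1.
\end{equation}
On this event, (\ref{eq:score}) shows that $\Gamma_m(Y^n)>\Gamma_{m'}(Y^n)$ as soon as one of the following holds:
\begin{align}
q_n(x^n(m'),Y^n)&\le q_n(x^n(m),Y^n),\label{eq:c1}\\
\beta q_n(x^n(m'),Y^n)&<\log F(Y^n)-4\kappa n.\label{eq:c2}
\end{align}

\emph{The choice of parameters.} If $\gamma=0$, take $\tau=0$ and any $w_0$ and $\kappa$. Then $q_n(x^n(m),Y^n)=0$, so (\ref{eq:c1}) always holds.

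If $\gamma>0$, we may assume that $\beta\gamma>\log|\calX|$, since otherwise (\ref{eq:pilotbound}) is trivial. Take $w_0$ uniform, so that $\log F\ge-n\log|\calX|$. Take any $\tau<1$ with $\beta\tau\gamma>\log|\calX|$, and take $5\kappa<\beta\tau\gamma-\log|\calX|$. Since $q\le0$, w.h.p.\ every codeword has metric at most $\sum_{i>n_1}q(a^*,Y_i)=-n\tau\gamma+o(n)$. Hence (\ref{eq:c2}) holds for all $m'$.

For part (ii), take $\tau=0$. By continuity there are a positive $w_0$ and a $\kappa>0$ with
\begin{equation}
\beta\,d(P)+\sum_y(PW)(y)\log V_{w_0}(y)>5\kappa .
\end{equation}
By (\ref{eq:level}) and the law of large numbers for $\log F(Y^n)$, w.h.p.\ (\ref{eq:c2}) holds for all $m'\ne m$.

In each case the error probability averaged over codebooks vanishes, so the rate $(1-\tau)R$ is achievable. Let $R\to I(P,W)$. For part (i), take $P$ to be capacity-achieving and, if $\gamma>0$, let $\tau$ decrease to $\log|\calX|/(\beta\gamma)$. The upper bound is (\ref{eq:upper}).
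\end{proof}

\subsection{Proof of Theorem \ref{th:max}}

For $c\in\mathbb{R}^{\calX}$ let $q_c(y)=\max_x\{q(x,y)+c(x)\}$, and let $x_c(y)$ be a maximizer. The max rule can be made to evaluate these functions in place of the rows of $q$. We first show that it is enough to write $W$ as a mixture of distributions to which they are matched.

\begin{lemma}\label{lm:virtual}
Let $X-U-Y$ be a Markov chain, where $U$ has a finite alphabet and $(X,Y)\sim P\times W$. Suppose that
\begin{equation}\label{eq:virtual}
P_{Y|U}(y|u)=B(y)\,e^{q_{c_u}(y)}
\end{equation}
for a positive function $B$ and vectors $c_u$. Put $\hat X=x_{c_U}(Y)$ and $\lambda=\E\,q(\hat X,Y)$. If $\lambda>-d(P)$, then $\Cmax\ge I(P,W)$.
\end{lemma}
\begin{proof}
Let $R<I(X;Y)$. Since $I(U;Y)=I(X;Y)+I(U;Y|X)$, we can choose $r>I(U;Y|X)$ and $0<\delta<\lambda+d(P)$ with $R+r<I(U;Y)-3\delta$. Put $\mu=\E\,c_U(\hat X)$, so that $\E\,q_{c_U}(Y)=\lambda+\mu$.

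Draw $\lceil e^{nR}\rceil$ codewords $x^n(m)$ independently and uniformly from the class of a type $P_n\to P$. For each $m$, draw $\lceil e^{nr}\rceil$ words $u^n(m,k)$ independently from $\prod_iP_{U|X}(\cdot|x_i(m))$. Define
\begin{equation}
\calT(u^n)=\Big\{z^n\in\calX^n:\ \sum_ic_{u_i}(z_i)\ge n(\mu-\delta)\Big\}.
\end{equation}
The encoder for $m$ has support $\{x^n(m)\}\cup\bigcup_k\calT(u^n(m,k))$, and it sends $x^n(m)$ with probability at least $1-1/n$. Assume that $x^n(m)$ is sent.

Since $r>I(U;Y|X)$, the covering lemma \cite[Lemma 3.3]{EGK} gives w.h.p.\ a word $u^n=u^n(m,k)$ whose joint type with $Y^n$ lies in any prescribed neighborhood of $P_{UY}$. The word with letters $z_i=x_{c_{u_i}}(Y_i)$ then belongs to $\calT(u^n)$ and has metric at least $n(\lambda-\delta)$. It remains to show that no other message reaches this value.

The codewords $x^n(m')$, $m'\ne m$, w.h.p.\ do not reach it, by (\ref{eq:level}). If a word in $\calT(\tilde u^n)$ reaches it, where $\tilde u^n=u^n(m',k')$, then $\sum_iq_{c_{\tilde u_i}}(Y_i)\ge n(\lambda+\mu-2\delta)$. When the type of $Y^n$ is close enough to $P_Y$, (\ref{eq:virtual}) turns this into
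\begin{equation}\label{eq:density}
\prod_i\frac{P_{Y|U}(Y_i|\tilde u_i)}{P_Y(Y_i)}\ge e^{n(I(U;Y)-3\delta)}.
\end{equation}
The word $\tilde u^n$ is independent of $Y^n$. Given $Y^n$, the mean of the left side is at most
\[
(n+1)^{|\calX|}\prod_i\frac{(P_nW)(Y_i)}{P_Y(Y_i)}\le e^{o(n)}.
\]
By Markov's inequality and the union bound, w.h.p.\ (\ref{eq:density}) fails for all $m'\neq m$ and all $k'$.
\end{proof}

\begin{lemma}\label{lm:span2}
The functions $e^{q_c}$, $c\in\mathbb{R}^{\calX}$, span $\mathbb{R}^{\calY}$.
\end{lemma}
\begin{proof}
Suppose that $\sum_y\lambda(y)e^{q_c(y)}=0$ for all $c$. Fix $x_0\in\calX$, and let $p_y(x)=q(x,y)-q(x_0,y)$ for $x\ne x_0$. By (\ref{eq:reduced}) the vectors $p_y$ are distinct. For $c$ outside finitely many hyperplanes, differentiation with respect to $c(x_0)$ gives
\begin{equation}
\sum_y\lambda(y)e^{q(x_0,y)}\,1\{p_y(x)<c(x_0)-c(x)\text{ for all }x\ne x_0\}=0.
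\end{equation}
If $\lambda\ne0$, choose $y$ in its support such that $p_y$ is minimal in the coordinatewise order. Take each $c(x_0)-c(x)$ slightly above $p_y(x)$, avoiding the hyperplanes. Exactly one nonzero term remains, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:max}]
Merging outputs preserves the hypotheses, up to a constant factor in $\epsilon$. Choose $c_1,\dots,c_{|\calY|}$ so that the functions $f_u=e^{q_{c_u}}$ form a basis. Put $c_0=0$, so that $f_0\equiv1$. For $t>0$ let $B=Q/(1+t\sum_{u\ge1}f_u)$. Each row of $W$ has a unique expansion
\begin{equation}
W(y|x)=B(y)\sum_{u\ge0}t_u(x)f_u(y),\qquad t_0(x)=1.
\end{equation}
For the row $Q$, the coefficients with $u\ge1$ all equal $t$. They therefore lie in $(0,2t)$ when $\epsilon$ is small enough. Put $Z_u=\sum_yB(y)f_u(y)$, $P_{U|X}(u|x)=t_u(x)Z_u$ and $P_{Y|U}(y|u)=B(y)f_u(y)/Z_u$. The composition of these two channels is $W$, and (\ref{eq:virtual}) holds with the vectors $c_u-\log Z_u$.

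We have $q(\hat X,Y)=0$ when $U=0$, and $\Pr(U\ne0)\le2t\sum_{u\ge1}\sum_yQ(y)f_u(y)$. Thus $\lambda\ge-Kt$, where $K$ does not depend on $t$, $W$ or $P$.

By hypothesis, $d_0=\min_x\{-\sum_yQ(y)q(x,y)\}$ is positive. As $\epsilon\to0$, we have $I(P,W)\to0$ and $PW\to Q$ uniformly in $P$. By Pinsker's inequality, $d(P)\ge d_0/2$ for all $P$ once $\epsilon$ is small enough. Choose $t<d_0/(2K)$ first and then $\epsilon$. Lemma~\ref{lm:virtual} now applies to a capacity-achieving $P$.
\end{proof}

\section{Mismatched List Decoding with Post-Processing}\label{sc:list}

We now return to deterministic encoding. When the message is required to be on the list, subexponential lists give only $C_q(W)$ \cite{Ratio}. The next theorem gives the amount of information that such a list can carry.

\begin{theorem}\label{th:list}
(i) Let $L_n\to\infty$ and $\frac1n\log L_n\to0$. For every $W$ and $q$,
\begin{equation}\label{eq:listcap}
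\Clist_{\{L_n\}}=\lim_{L\to\infty}\Clist_L=
\begin{cases}C(W_q),&\gamma>0,\\ C(W_A),&\gamma=0.\end{cases}
\end{equation}
(ii) Suppose that $W_q$ has a positive capacity-achieving input $P$ with $C(W_q)<\rho(P,PW_q)$. Then there are $K,c>0$ such that $\Clist_L\ge C(W_q)-Ke^{-cL}$ for all $L$.
\end{theorem}

\subsection{Proof of the Converse Part of Theorem \ref{th:list}}

For $\gamma>0$ the converse is (\ref{eq:upper}). Let $\gamma=0$, and let $\calT$ be the set of messages whose metric is zero. This set contains $S$, and it is a function of $(A(Y_i))_{i\le n}$. If $|\calT|\ge L_n$, the list consists of the $L_n$ smallest members of $\calT$, so the output of the post-processor is determined by $\calT$.

Consider the decoder for $W_A$ that returns this output if $|\calT|\ge L_n$ and returns the whole set $\calT$ otherwise. Its list size is at most $L_n$, and it errs only if the post-processor does. Fano's inequality for lists \cite[Theorem 2]{Ratio} gives $(1-P_e)\log(M_n/L_n)\le nC(W_A)+1$, where $P_e$ is its error probability. This proves the converse, for constant list sizes as well.

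\subsection{Proof of the Direct Part of Theorem \ref{th:list}}

The incorrect codewords on the list behave like independent noisy observations of $y^n$, and a few of them suffice to reconstruct most of it. For a positive $P$ and $s\ge0$ put
\begin{equation}
T_s(x|y)=\frac{P(x)e^{sq(x,y)}}{\sum_{x'}P(x')e^{sq(x',y)}},\qquad T_\infty(\cdot|y)=P(\,\cdot\,|A(y)).
\end{equation}
For $0<s<\infty$, the row $T_s(\cdot|y)$ determines $y$, by (\ref{eq:reduced}). For $s=\infty$ it determines $A(y)$. If $Q$ is positive and $\rho(P,Q)>0$, then $D(T_s\|P|Q)$ increases strictly and continuously from $0$ to $\rho(P,Q)$.

The first lemma is a version for lists of the selection of a favored type in a random codebook \cite{ZR}.

\begin{lemma}\label{lm:type}
Let $P$ and $Q$ be positive, and let $r>0$ with $r\ne\rho(P,Q)$. Define $s$ by $D(T_s\|P|Q)=r$ if $r<\rho(P,Q)$, and let $s=\infty$ otherwise. Let the type of $y^n$ tend to $Q$, and draw $e^{nr+o(n)}$ words independently from $P^n$. If $L_n=e^{o(n)}$, then w.h.p.\ the conditional types given $y^n$ of all the first $L_n$ words in the ranking are within $o(1)$ of $T_s$.
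\end{lemma}
\begin{proof}
Let $s<\infty$, and let $\E_T$ denote expectation under $Q\times T$. Every channel $T$ satisfies
\begin{equation}\label{eq:pyth}
D(T\|T_s|Q)=\big[D(T\|P|Q)-r\big]+s\big[\E_{T_s}q-\E_Tq\big].
\end{equation}
By the union bound, w.h.p.\ the conditional type $T$ of every word satisfies $D(T\|P|Q)\le r+o(1)$. For each $s'<s$ we have $D(T_{s'}\|P|Q)<r$, so w.h.p.\ exponentially many words have conditional type $T_{s'}+o(1)$. Letting $s'\to s$, we see that the first $L_n$ words have $\E_Tq\ge\E_{T_s}q-o(1)$. For these words (\ref{eq:pyth}) gives $D(T\|T_s|Q)=o(1)$.

Let $s=\infty$. The number of words of metric zero is binomial with mean $e^{n(r-\rho(P,Q))+o(n)}$, so w.h.p.\ it exceeds $L_n$. Given their indices, these words are independent with law $T_\infty^n(\cdot|y^n)$. Each is atypical with exponentially small probability, and a union bound over the first $L_n$ completes the proof.
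\end{proof}

\begin{lemma}\label{lm:rec}
Let $T$ be a channel from $\calY$ to $\calX$ whose distinct rows are at least $\Delta>0$ apart in the maximum norm, and fix $k\ge8/\Delta$. Given $k$ words, let $\hat z_i$ be a row of $T$ nearest to the empirical distribution of their $i$th letters. Let the type of $y^n$ tend to a positive limit. Suppose that $k-1$ of the words are independent, and that each of these is uniform over a conditional type class given $y^n$, with conditional type tending to $T$. Then w.h.p.\ $\hat z_i\ne T(\cdot|y_i)$ for at most $\epsilon_kn$ positions, where
\begin{equation}
\epsilon_k=3|\calX|\,e^{-(k-1)\Delta^2/8}.
\end{equation}
\end{lemma}
\begin{proof}
The $i$th letters of the $k-1$ words are independent, with laws $T(\cdot|y_i)+o(1)$. Call $i$ bad if their empirical distribution is more than $\Delta/4$ away from its mean. By Hoeffding's inequality this has probability at most $2\epsilon_k/3$. At two distinct positions, the joint law of the letters is within $o(1)$ of the product of its marginals, uniformly in the positions. By Chebyshev's inequality, w.h.p.\ at most $\epsilon_kn$ positions are bad.

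The remaining word moves the empirical distribution by at most $1/k\le\Delta/8$. At a position that is not bad, its distance from $T(\cdot|y_i)$ is therefore less than $\Delta/2$.
\end{proof}

\begin{proof}[Proof of the direct part]
Let $W^\circ=W$ if $\gamma>0$, and $W^\circ=W_A$ if $\gamma=0$. By continuity it suffices to treat a positive $P$ and a rate $0<R<I(P,W^\circ)$ with $R\ne\rho(P,Q)$, where $Q=PW$.

\emph{Case 1: $\gamma=0$ or $R<\rho(P,Q)$.} Draw $\lceil e^{nR}\rceil$ codewords from $P^n$. Take $s$ from Lemma~\ref{lm:type} with $r=R$, and regard the row $Z_i=T_s(\cdot|Y_i)$ as a symbol. It determines the output of $W^\circ$. The post-processor takes the $k$ smallest indices on the list and forms $\hat Z^n$ from their codewords as in Lemma~\ref{lm:rec}. It then outputs the message that maximizes $\hat I(x^n(m);\hat Z^n)$.

The incorrect codewords are independent of $Y^n$, so Lemma~\ref{lm:type} applies to those on the list. At least $k-1$ of the selected codewords are incorrect. Condition on $S$, on $Y^n$, and on the joint types of all the codewords with $Y^n$. This fixes the selected indices, and it leaves the incorrect codewords independent and uniform over their conditional type classes. By Lemma~\ref{lm:rec}, w.h.p.\ $\hat Z^n$ and $Z^n$ differ in at most $\epsilon_kn$ positions.

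For $\epsilon_k\le1/2$, Fano's inequality applied to the joint type then gives, for every word $x^n$,
\begin{equation}
|\hat I(x^n;\hat Z^n)-\hat I(x^n;Z^n)|\le\omega(\epsilon_k),\qquad\omega(\epsilon)=h(\epsilon)+\epsilon\log|\calY|.
\end{equation}
W.h.p.\ $\hat I(x^n(S);Z^n)\ge I(P,W^\circ)-o(1)$, while by (\ref{eq:packing}) all other codewords give at most $R+o(1)$. Decoding therefore succeeds if
\begin{equation}\label{eq:kcond}
R+2\omega(\epsilon_k)<I(P,W^\circ).
\end{equation}
This holds for a large constant $k$. The argument applies to every subexponential sequence with $L_n\ge k$ for large $n$.

\emph{Case 2: $\gamma>0$ and $R>\rho(P,Q)$.} Here the list of a random code would reveal only the sets $A(Y_i)$. We add a small subcode that outranks the other codewords. Let $Q_\tau=(1-\tau)Q+\tau W(\cdot|a^*)$, where $0<\tau<1/3$ is so small that $(1-\tau)R>\rho(P,Q_\tau)$. Choose $0<s<\infty$ so large that the mean of $q$ under $Q_\tau\times T_s$ exceeds $-\tau\gamma/2$, and put $r=D(T_s\|P|Q_\tau)$. Since $\gamma>0$, some column of $q$ is not constant, and so $0<r<\rho(P,Q_\tau)$.

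Let $n_1=\lfloor(1-\tau)n\rfloor$. Draw $\lceil e^{n_1R}\rceil$ main codewords from $P^{n_1}$ and extend each of them by the letter $a^*$. Draw $\lceil e^{nr}\rceil$ further codewords from $P^n$. These belong to a vanishing fraction of the messages, which we count as errors.

When a main codeword is sent, $Y^n$ is independent of the further codewords, and its type tends to $Q_\tau$. W.h.p.\ all main codewords have metric at most $-n\tau\gamma+o(n)$. By Lemma~\ref{lm:type}, the first $L_n$ further codewords have metric at least $-n\tau\gamma/2$, so they form the list. Proceed as in Case~1, with the maximization restricted to the main codewords and the first $n_1$ positions. The fraction of reconstruction errors there is at most $2\epsilon_k$, so the rate $(1-\tau)R$ is achievable for a large constant $k$. Letting $\tau\to0$ completes part (i).

For part (ii) we may assume that $C(W_q)>0$. As $R$ ranges over $[C(W_q)/2,C(W_q)]$, the parameter $s$ of Case~1 stays in a compact subset of $(0,\infty)$. Hence $Z_i$ determines $Y_i$, and $\Delta$ is bounded away from zero. For large $L$, take $k=L$ in (\ref{eq:kcond}). The loss $2\omega(\epsilon_L)$ decays exponentially in $L$. Small values of $L$ are covered by increasing $K$.
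\end{proof}

\section{Converse Results for Constant List Size and Finite $\beta$}\label{sc:conv}

We finally show that the limits $L\to\infty$ and $\beta\to\infty$ need not be attained, and that Theorem~\ref{th:max} does not extend to all channels.

\begin{theorem}\label{th:conv}
(i) For the pair in Example~\ref{ex:main} there are $K,c>0$ such that for all $L\ge1$,
\begin{equation}\label{eq:twosided}
\tfrac17\,4^{-L}\ \le\ \log2-\Clist_L\ \le\ Ke^{-cL}.
\end{equation}
Moreover, $\Cmax\le\log2-1/28$.

(ii) Restrict that pair to the inputs $(0,-1)$ and $(1,1)$. Then $C(W_q)=\log2$, but $\Csum<\log2$ for every $\beta>0$.
\end{theorem}

In particular, the two rules in (\ref{eq:rules}) have different capacities in Example~\ref{ex:main} for all large $\beta$. The right inequality in (\ref{eq:twosided}) follows from Theorem~\ref{th:list}(ii), because the input in the example has $\rho(P,Q)=\frac5{12}\log\frac{100}9>\log2$.

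\subsection{Proof of Theorem \ref{th:conv}(i)}

We bound the rate of a more general system. An arbitrary finite sequence of sign vectors $\sigma^n(1),\sigma^n(2),\dots$ is ranked by $\sum_i\sigma_iy_i$, with ties resolved by index. The estimate $\psi(y^n)$ is any function of the ordered list of the first $L$ indices. Message $m$ is sent as an arbitrary word $b^n(m)\in\{0,1\}^n$.

The case $L=1$ includes the max rule. To see this, rank all pairs $(m,x^n)$ with $P(x^n|m)>0$, output the message of the first pair, and fix the best input word for each message.

Suppose that the error probability vanishes and that $M_n\ge e^{nR}$ with $R>\log2-4^{-L}/7$. In particular $R>0.65$. Put $\eta=4^{-L}/6$. Call a position $i$ \emph{unanimous} for $y^n$ if $y_i=0$ and all $L$ members of the list have the same sign at $i$. Let $\calU$ be the set of outputs with at least $\eta n$ unanimous positions. We show that $\Pr(Y^n\in\calU)$ both tends to zero and stays bounded away from zero.

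\emph{Step 1: outputs in $\calU$ are rarely decoded correctly.} As in \cite{KG}, we change the output in a direction that preserves the decision. Let
\[
\calG=\{y^n\in\calU:\ y^n\bmod2=b^n(\psi(y^n))\}.
\]
With $Q$ as in (\ref{eq:Qex}),
\begin{equation}\label{eq:PG}
\Pr(\psi(Y^n)=S,\ Y^n\in\calU)=2^nQ^n(\calG)/M_n .
\end{equation}
For $y^n\in\calG$ and any set $J$ of its unanimous positions, replace each $y_i$, $i\in J$, by the common sign at $i$. Every member of the list gains $|J|$ and no index gains more, so the ordered list is unchanged. The new word therefore determines $\psi(y^n)$, hence $y^n\bmod2$, and hence $J$ and $y^n$. Thus all the new words are distinct.

Each replacement multiplies the $Q^n$-probability by $3/2$. Summing over $J$ and $y^n$ gives $Q^n(\calG)(5/2)^{\eta n}\le1$. Since $\eta\log(5/2)>4^{-L}/7$, the probability (\ref{eq:PG}) vanishes. The error probability also vanishes, so
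\begin{equation}\label{eq:Uzero}
\Pr(Y^n\in\calU)\to0.
\end{equation}

\emph{Step 2: the best metric is linear in $n$.} Let $F_j(y^n)$ be the $j$th largest metric. Suppose that there are $N$ distinct sign vectors. Only the first $L$ copies of each can appear on a list, so there are at most $(LN)^L$ lists. Reliable decoding requires at least $M_n/2$ lists, so $N$ is exponential in $n$.

By the Sauer--Shelah lemma \cite{Sauer}, more than $\sum_{i<k}\binom ni$ distinct sign vectors exhibit all $2^k$ patterns on some $k$ positions. Hence all patterns occur on some set of at least $2c_0n$ positions, where $c_0>0$ depends only on $L$. Choose a vector that matches the signs of $Y^n$ on this set, using only these positions. They contribute $\sum|Y_i|$, with $\E|Y_i|\ge1$. The other positions contribute a sum with mean zero and variance at most $4n$. Thus, uniformly in the input word,
\begin{equation}\label{eq:F1}
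F_1(Y^n)\ge c_0n\qquad\text{w.h.p.}
\end{equation}

\emph{Step 3: the first $\ell=2L-1$ metrics are close together.} Fix an input word, and let $\pi$ be the output law. Consider the Markov chain that resamples one uniformly chosen position at each step. Started from $\pi$, it is stationary and reversible. Observe it at the times $0,s,\dots,(\ell-1)s$, where $s$ is a constant, and record the first-ranked index at each time.

Let $Y'$ and $Y''$ be two of these states, and let $j$ be the first index at $Y'$. If the first indices at the two states coincide, then the metric of that index does not decrease in at least one of the two directions. By reversibility, the probability of coincidence is at most twice the probability that the metric of $j$ does not decrease from $Y'$ to $Y''$.

Condition on $Y'$ with $F_1(Y')\ge c_0n$. A position is chosen twice with probability $o(1)$. Outside this event, the change in the metric of $j$ equals a sum of at least $s$ i.i.d.\ terms in $[-4,4]$ with mean $-F_1(Y')/n\le-c_0$. By Hoeffding's inequality, such a sum is nonnegative with probability at most $e^{-sc_0^2/32}$.

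Choose $s$ with $\ell^2e^{-sc_0^2/32}\le1/4$. By (\ref{eq:F1}), the $\ell$ recorded indices are then distinct with probability at least $3/4-o(1)$. One step changes every metric by at most $4$, so at time zero all the recorded indices are within $g=8s\ell$ of the best. Therefore
\begin{equation}\label{eq:gap}
\pi(F_1-F_\ell\le g)\ge3/4-o(1).
\end{equation}

\emph{Step 4: the noise creates unanimity.} At most $e^{nh(0.3)}$ input words have fewer than $0.3n$ zeros, and $h(0.3)<0.62$. The probability that such a word is sent and the message is decoded correctly is at most $e^{nh(0.3)}/M_n\to0$. So w.h.p.\ $b^n(S)$ has at least $0.3n$ zeros. Fix such an input word. Let $\calB$ be the set of outputs that have at least $n/12$ zeros and satisfy $F_1-F_\ell\le g$. By (\ref{eq:gap}), $\pi(\calB)\ge1/2$ for large $n$.

Let $y^n\in\calB$. At each position, at least $L$ of the first $\ell$ indices have the same sign. There are at most $4^{L-1}$ subsets of size $L$ among these indices. Hence one such subset $\calT$ has a common sign at every position of a set $\calD$ of zeros of $y^n$, with $|\calD|\ge2\eta n$.

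For $J\subseteq\calD$ with $|J|=t$, form $\tilde y^n$ by replacing each $y_i$, $i\in J$, by twice the common sign. Then $\pi(\tilde y^n)=\pi(y^n)$. An index that disagrees with $\calT$ at $e$ positions of $J$ gains $2t-4e$. Indices outside the first $\ell$ remain behind all of $\calT$, so the new list is contained in the old first $\ell$. Each of its members has a new metric of at least $F_\ell(y^n)+2t$, and therefore has $e\le g/4$.

Call one of the old first $\ell$ indices \emph{far} if it disagrees with $\calT$ at more than $|\calD|/(4L)$ positions of $\calD$. By Hoeffding's inequality for sampling without replacement, there is a constant $t$, depending only on $g$ and $L$, such that at least half of the sets $J$ give $e>g/4$ for every far index. For these $J$ the new list has no far member. Then $\tilde y^n$ has at least $\frac34|\calD|-t\ge\eta n$ unanimous positions, so $\tilde y^n\in\calU$.

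Each $\tilde y^n$ arises from at most $\binom nt$ pairs $(y^n,J)$. Hence
\begin{equation}
\pi(\calU)\ge\frac{\pi(\calB)}2\binom{\lceil2\eta n\rceil}{t}\Big/\binom nt\ge\frac{(2\eta)^t}4-o(1),
\end{equation}
uniformly in the input words under consideration. This contradicts (\ref{eq:Uzero}) and completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{th:conv}(ii)}

Identify the two inputs with their signs. No outputs are merged and the output determines the input, so $C(W_q)=\log2$. Fix $\beta$, and suppose that the error probability vanishes with $M_n\ge2^ne^{-\delta n}$, where $\delta>0$.

Call $(m,x^n)$ good if the decoder outputs $m$ with probability above $1/2$ when $x^n$ is sent. Each word is good for at most one message, and $(S,X^n)$ is good w.h.p. The good pairs with $P(x^n|m)\le e^{-2\delta n}$ have total probability at most $2^ne^{-2\delta n}/M_n\to0$. For large $n$ there is therefore a set $\calH$ of at least $M_n/2$ distinct words, each of which has $P(x^n|m)>e^{-2\delta n}$ for some $m$.

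The sign vector of $Y^n$, completed by fair coins at the zeros, is uniform. By the bounded differences inequality \cite{McD}, its Hamming distance from $\calH$ exceeds $\sqrt{\frac n2\log(2^n/|\calH|)}+u$ with probability at most $e^{-2u^2/n}$. This distance is thus at most $n\sqrt\delta$ w.h.p., and then
\begin{equation}\label{eq:rival}
\max_m\Gamma_m(Y^n)\ge\exp\Big\{\beta\sum_i|Y_i|-4\beta n\sqrt\delta-2\delta n\Big\}.
\end{equation}

On the other hand, symmetry gives $\E[e^{\pm\beta Y_i}/\cosh(\beta Y_i)\mid X_i]=1$. Hence $\Gamma_S(Y^n)/\prod_i\cosh(\beta Y_i)$ has mean one. At least half of the $Y_i$ are nonzero w.h.p., so Markov's inequality shows that w.h.p.
\begin{equation}\label{eq:true}
\Gamma_S(Y^n)\le n\prod_i\cosh(\beta Y_i)\le n\Big(\frac{1+e^{-2\beta}}2\Big)^{n/2}\exp\Big\{\beta\sum_i|Y_i|\Big\}.
\end{equation}
If $\delta$ is small enough in terms of $\beta$, then (\ref{eq:true}) is below (\ref{eq:rival}) for large $n$, and the decoder errs w.h.p. This contradiction shows that $\Csum\le\log2-\delta$. \hfill$\square$

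\section{Summary and Discussion}\label{sc:sum}

We have shown that the rules proposed in \cite{Ratio} for stochastic encoding behave very differently from the deterministic mismatched decoder. For a DMC with finite alphabets and a real additive metric, the sum rule approaches $C(W_q)$ as $\beta\to\infty$. It attains this value at finite $\beta$ for positive channels and metrics with unique best letters. In these regimes the capacity depends on the metric only through the partition of the outputs that it induces. The max rule attains $C(W_q)$ under the conditions of Theorem~\ref{th:max}, but not in general. For deterministic encoding, the capacity of a post-processed list of growing subexponential size is given by (\ref{eq:listcap}), and no constant size suffices in general.

The constructions use the fact that the encoder knows both $W$ and $q$. They assume exact evaluation of the scores, and they say nothing about decoding complexity. We have not determined $\Cmax$ for general pairs, or $\Csum$ at those values of $\beta$ for which Theorem~\ref{th:sum} does not give equality. We have also not treated the sum rule in which the additive metric itself, rather than its product form, is averaged.

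\begin{thebibliography}{99}

\bibitem{CK81} I.~Csisz\'ar and J.~K\"orner, ``Graph decomposition: A new key to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp.~5--12, 1981.

\bibitem{Hui} J.~Hui, ``Fundamental issues of multiple accessing,'' Ph.D. dissertation, MIT, 1983.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~35--43, 1995.

\bibitem{Lap} A.~Lapidoth, ``Mismatched decoding and the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, 1996.

\bibitem{Counter} J.~Scarlett, A.~Somekh-Baruch, A.~Martinez, and A.~Guill\'en i F\`abregas, ``A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels,'' arXiv:1508.02374, 2015.

\bibitem{KG} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A single-letter upper bound to the mismatch capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, 2021.

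\bibitem{Multicast} A.~Somekh-Baruch, ``A single-letter upper bound on the mismatch capacity via multicast transmission,'' arXiv:2007.14322, 2020.

\bibitem{General} A.~Somekh-Baruch, ``A general formula for the mismatch capacity,'' arXiv:1309.7964, 2013.

\bibitem{Survey} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' \emph{Found. Trends Commun. Inf. Theory}, 2020, arXiv:2003.11694.

\bibitem{Ratio} A.~Somekh-Baruch, ``Ratio list decoding,'' arXiv:1810.08161, 2018.

\bibitem{MG} F.~Molina and A.~Guill\'en i F\`abregas, ``Mismatch capacity under stochastic decoding,'' arXiv:2604.17964, 2026.

\bibitem{MY} H.~K. Miyamoto and S.~Yang, ``Error exponents for randomised list decoding,'' arXiv:2601.09519, 2026.

\bibitem{Pre} J.~Solel and A.~Somekh-Baruch, ``Pre-decoder processing functions for a DMC with mismatched decoding,'' arXiv:2406.17476, 2024.

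\bibitem{MB} N.~Merhav and G.~B\"ocherer, ``Codebook mismatch can be fully compensated by mismatched decoding,'' arXiv:2206.10123, 2022.

\bibitem{Bin} N.~Merhav, ``Exact random coding error exponents of optimal bin index decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.

\bibitem{Pyndiah} R.~M. Pyndiah, ``Near-optimum decoding of product codes: Block turbo codes,'' \emph{IEEE Trans. Commun.}, vol.~46, no.~8, 1998.

\bibitem{CKbook} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{EGK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{ZR} R.~Zamir and K.~Rose, ``Natural type selection in adaptive lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, 2001.

\bibitem{Sauer} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, pp.~145--147, 1972.

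\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp.~148--188.

\end{thebibliography}
\end{document}
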